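# Existence for Generalized Vector Variational Inequalities via Linear Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Yang's existence theorem for the generalized vector variational inequality. The theorem concerns continuous data on a nonempty compact convex subset of a Banach space, under a convexity condition relative to a proper solid convex cone. The proof uses no fixed-point, intersection, minimax, or separation theorem. Polynomial approximation reduces the problem to a system $t_i^d=p_i(t)$ with $d$ odd, and this system is solved by finding a real eigenvector in a space of dimension $d^n$.

**Key Words.** Generalized vector variational inequalities, cone convexity, existence of solutions, polynomial systems, commuting operators.

## 1. Introduction

Vector variational inequalities originate with Giannessi (Ref. 1). Yang (Ref. 2) studied a version in which the direction $y-x$ is replaced by a general map $\phi(y,x)$, as had been done for scalar problems in Ref. 3. The subject of this paper is his existence theorem.

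Let $X$ be a real Banach space, and write $L(X,R^m)$ for the space of continuous linear maps from $X$ into $R^m$. Fix a convex cone $P\ne R^m$ in $R^m$ with nonempty interior. It need not be closed or pointed. The set $\operatorname{int}P$ is convex, and

$$P+\operatorname{int}P\subset\operatorname{int}P,\qquad 0\notin\operatorname{int}P. \tag{1}$$

We write $u\not<0$ for $u\notin-\operatorname{int}P$. A map $g$ from a convex set into $R^m$ is $P$-convex if

$$\sum_i\lambda_i g(y_i)-g\Big(\sum_i\lambda_i y_i\Big)\in P$$

for every finite convex combination $\sum_i\lambda_iy_i$.

Given $K\subset X$, $T:K\to L(X,R^m)$, and $\phi:K\times K\to X$, put

$$F(x,y)=\langle T(x),\phi(y,x)\rangle\in R^m.$$

The generalized vector variational inequality is the problem

$$\text{(GVVI)}\qquad\text{find }x\in K\text{ such that }F(x,y)\not<0,\quad\forall y\in K.$$

**Theorem 1.1.** See Ref. 2, Theorem 3.3. Suppose that $K$ is nonempty, compact, and convex, that $T$ and $\phi$ are continuous, and that $\phi(x,x)=0$ for all $x\in K$. If $F(x,\cdot)$ is $P$-convex for every $x\in K$, then the solution set of (GVVI) is nonempty and compact.

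The condition $\phi(x,x)=0$ is a standing assumption of Ref. 2. The conditions $K\ne\varnothing$ and $P\ne R^m$ are implicit there, and no solution exists without them.

The proof in Ref. 2 invokes the Knaster–Kuratowski–Mazurkiewicz (KKM) theorem, in the form due to Fan (Refs. 4 and 5). Later existence results use this theorem again, or a fixed-point theorem of Fan–Browder type (Refs. 6 and 7). These arguments are short because the quoted theorem carries the difficulty. Indeed, Theorem 1.1 contains Brouwer's theorem (Section 4). To complete them, one adds a combinatorial argument such as Sperner's lemma or its variants (Refs. 8 and 9), or an argument with Jacobians and multiple integrals (Ref. 10).

The earlier work closest to ours is the algebraic proof of the Borsuk–Ulam theorem, which in turn implies Brouwer's theorem. It combines polynomial approximation with the fact that $n$ real forms of odd degree in $n+1$ variables have a common nontrivial real zero (Refs. 11–13; expositions are in Refs. 14 and 15). The idea of combining approximation with odd degree comes from that work. There, the algebraic step is substantial: it uses Bézout's theorem, real places, or Hilbert functions.

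We show that Theorem 1.1 needs only the special systems $t_i^d=p_i(t)$, in which the odd exponent $d$ is chosen *after* the approximating polynomials $p_i$. For these systems, Bézout's theorem is replaced by a count of monomials, and the signs of a single real solution finish the proof. We have not found this reduction in the literature. Apart from elementary linear algebra and compactness, only two facts are quoted:

- (A) A real polynomial in one variable of odd degree has a real root.
- (B) A continuous real function on a closed cube in $R^n$ is a uniform limit of polynomials (Weierstrass).

Section 2 solves the polynomial systems, and Section 3 proves Theorem 1.1. Section 4 derives Brouwer's theorem and compares the proof with earlier ones.

## 2. Polynomial Systems of Odd Degree

We begin with an example of the count to be used.

**Example 2.1.** The equations

$$t_1^3=t_2^2+1,\qquad t_2^3=t_1t_2-2$$

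reduce every polynomial to a combination of the nine monomials $t_1^it_2^j$, $0\le i,j\le2$. Multiplication by $t_1$ and by $t_2$ then gives two commuting $9\times9$ matrices. Since 9 is odd, they have a common real eigenvector, and its two eigenvalues solve the system.

The next two lemmas justify this in general. The first, with its kernel and image argument, is taken from Derksen (Ref. 16).

**Lemma 2.1.** Commuting linear operators $M_1,\dots,M_n$ on a real vector space of odd finite dimension have a common eigenvector.

**Proof.** Among the odd-dimensional subspaces invariant under all the operators, let $V$ have the least dimension. Fix $i$. By (A), $M_i|_V$ has a real eigenvalue $s_i$. The kernel and image of $(M_i-s_iI)|_V$ are invariant under all the operators, and their dimensions add up to $\dim V$. The image is a proper subspace of $V$, so its dimension is even. Hence, the kernel has odd dimension and equals $V$. Thus, every $M_i$ acts on $V$ as a scalar. □

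**Lemma 2.2.** Let $p_1,\dots,p_n$ be real polynomials in $t=(t_1,\dots,t_n)$. There exist an odd positive integer $d$ and a point $s\in[-2,2]^n$ such that

$$s_i^d=p_i(s),\qquad i=1,\dots,n. \tag{2}$$

**Proof.** Choose an integer $k\ge0$ and a number $C$ such that each $p_i$ has degree at most $k$ and the absolute values of its coefficients sum to at most $C$. Take an odd $d>k$ with $2^{d-k}>C$, and put $q_i=t_i^d-p_i$.

For multi-indices $a\in\{0,\dots,d-1\}^n$ and $b\in\{0,1,2,\dots\}^n$, we have

$$t^aq^b=t^{a+db}+\text{terms of lower total degree}. \tag{3}$$

Every multi-index is uniquely of the form $a+db$. Hence, the polynomials (3) form a basis of $R[t]$: they span by induction on the degree, and they are independent by comparison of the terms of highest degree.

Multiplication by $q_i$ sends a basis element to the one with $b_i$ increased by 1. Therefore, the ideal $J=(q_1,\dots,q_n)$ is exactly the span of the basis elements with $b\ne0$. So $R[t]/J$ has the odd dimension $d^n$.

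By Lemma 2.1, the multiplications by $t_1,\dots,t_n$ on $R[t]/J$ have a common eigenvector $v\ne0$, with real eigenvalues $s_1,\dots,s_n$. Then $0=q_iv=q_i(s)v$ for each $i$, which gives (2).

Finally, if $r=\max_i|s_i|>2$, then (2) yields $r^d\le Cr^k$, contrary to $2^{d-k}>C$. □

**Remark 2.1.** The solvability of (2) is known. After homogenization, it is a special case of the theorem on odd forms cited in Section 1; see also Ref. 17 for real points of finite algebras. The monomial count and the passage from eigenvalues to solutions are standard in computational algebra (Ref. 18).

## 3. Generalized Vector Variational Inequalities

We now apply Lemma 2.2 to (GVVI). Write $u^+=\max\{u,0\}$ for real $u$.

**Proof of Theorem 1.1.** For $y\in K$, the set

$$G(y)=\{x\in K: F(x,y)\not<0\}$$

is closed by continuity, and it contains $y$ because $F(y,y)=0$. The solution set is $\bigcap_{y\in K}G(y)$, so it is compact.

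Suppose that it is empty. By compactness, $G(y_1)\cap\dots\cap G(y_n)=\varnothing$ for some $y_1,\dots,y_n\in K$. The continuous function $\max_i\operatorname{dist}(x,G(y_i))$ then has a positive minimum on $K$. Hence, for a large constant $c>0$, the functions $w_i(x)=c\operatorname{dist}(x,G(y_i))$ satisfy

$$\max_i w_i(x)\ge2,\qquad\forall x\in K. \tag{4}$$

Define a continuous map $\xi:R^n\to K$ by

$$\xi(t)=\Big(1-\sum_{i=1}^n\lambda_i(t)\Big)y_1+\sum_{i=1}^n\lambda_i(t)y_i,\qquad \lambda_i(t)=\frac{t_i^+}{\max\{1,\ t_1^++\dots+t_n^+\}}.$$

Applying (B) to $w_i\circ\xi-1/2$, choose polynomials $p_i$ with

$$w_i(\xi(t))-1<p_i(t)<w_i(\xi(t)),\qquad\forall t\in[-2,2]^n.$$

Take $d$ and $s$ from Lemma 2.2, and set $z=\xi(s)$. Then,

$$w_i(z)-1<s_i^d<w_i(z),\qquad i=1,\dots,n. \tag{5}$$

By (4) and the left inequality in (5), some $s_i^d$ exceeds 1. Since $d$ is odd, this $s_i$ exceeds 1. So the weights $\lambda_i=\lambda_i(s)$ sum to 1, and

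$$z=\sum_{i\in I}\lambda_iy_i,\qquad I=\{i:s_i>0\}.$$

For $i\in I$, the right inequality in (5) gives $w_i(z)>0$. Thus, $z\notin G(y_i)$; that is, $-F(z,y_i)\in\operatorname{int}P$. Using $F(z,z)=0$ and the $P$-convexity of $F(z,\cdot)$, we obtain

$$0=\Big[\sum_{i\in I}\lambda_iF(z,y_i)-F(z,z)\Big]+\sum_{i\in I}\lambda_i\big[-F(z,y_i)\big]\in P+\operatorname{int}P.$$

This contradicts (1). □

**Remark 3.1.** The sets $G(y)$ and the final convexity computation are those of Ref. 2. Distances to the closed sets also appear in the usual derivation of the KKM theorem from Brouwer's theorem (Ref. 19). The step that differs is (5), which takes the place of a fixed-point equation.

## 4. Relation to Fixed-Point Theorems

The following standard deduction shows that every proof of Theorem 1.1 must quote or prove a result as strong as Brouwer's theorem.

**Corollary 4.1.** A continuous map $f$ of a nonempty compact convex set $K\subset R^l$ into itself has a fixed point.

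**Proof.** Take $m=1$, $P=R_+$, $\phi(y,x)=y-x$, and $\langle T(x),u\rangle=(x-f(x))^Tu$. Theorem 1.1 gives $x\in K$ with $(x-f(x))^T(y-x)\ge0$ for all $y\in K$. The choice $y=f(x)$ yields $f(x)=x$. □

**Remark 4.1.** If the KKM theorem is granted, the proof in Ref. 2 is shorter on the page. The simplification here concerns the complete argument, including the step of Brouwer strength.

- (i) The combinatorial route needs a subdivision or labeling scheme, an analysis of adjacent cells, a parity count, and a limit as the mesh tends to zero. The parity used here is that of the integer $d^n$, and only one polynomial system is solved.
- (ii) The analytic route also begins with an approximation. It then needs Jacobian identities and integration to prove Brouwer's theorem, from which Theorem 1.1 must still be deduced. Here, one eigenvector leads directly to the contradiction.
- (iii) The earlier algebraic route needs the theorem on arbitrary odd forms, followed by the passage through the Borsuk–Ulam, Brouwer, and KKM theorems. Here, the leading terms $t_i^d$ make the basis (3) explicit, and none of these intermediate theorems is required.

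## 5. Conclusions

Yang's existence theorem for (GVVI), including the compactness of the solution set, has been proved under its original hypotheses. The argument rests on the Weierstrass approximation theorem and on the existence of real eigenvalues in odd dimension. Choosing the odd exponent after the approximation reduces the topological part of the problem to the dimension count in Lemma 2.2.
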